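# A Matching Lower Bound for Differentiating a Tensor Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the factor 4 in the cheap gradient principle for tensor programs be lowered? Bernstein et al. proved that in their language ATL the adjoint of a program costs at most four times as much as the program, counting arithmetic operations plus input and output sizes. We show that this constant is optimal in ATL when the primitives are differentiable and take at most two arguments. Contracting a sparse order-$m$ tensor with $m$ vectors takes $m-1$ operations per nonzero. We prove that the gradient needs $4m-6$ in the worst case, up to lower-order terms, which is exactly what reverse mode uses. If division and other singular primitives are admitted, we show that the constant is still at least 3. Both bounds allow arbitrary cancellation and charge nothing for indexing. They concern a single ATL program serving all sizes and sparsity patterns, not circuits built for one pattern.

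## 1 Introduction

Reverse-mode differentiation spends up to four operations on each multiplication of the original program. It recomputes the product, performs two new multiplications, and accumulates one result. It spends up to two operations on each addition. Bernstein, Mara, Li, Maclaurin and Ragan-Kelley [2] carried the resulting factor 4 over to ATL, a purely functional tensor language in which Iverson brackets express sparsity.

An optimizing compiler is not obliged to follow this recipe. It may share work between loop iterations, introduce terms that cancel later, or replace products by calls to other functions. We therefore ask: **does some other way of writing gradients in ATL achieve a constant below 4?**

For differentiable primitives the answer is no. Let $[n]=\{0,\dots,n-1\}$, let $R\subseteq[n]^m$ be a sparsity pattern, and consider

$$f_m(x_1,\dots,x_m)=\sum_{e\in R}x_1[e_1]\,x_2[e_2]\cdots x_m[e_m].$$

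This function costs $(m-1)|R|+O(n)$ operations. We prove that every ATL program for its gradient, whatever its origin, costs more than

$$(4m-6-\varepsilon)\,|R|+Cn$$

on some instance $(n,R)$. Here $\varepsilon>0$ and $C$ are arbitrary, so no allowance for input and output sizes can absorb the bound.

We use the cost model of [2]. Its differentiation rules involve primitives with one or two arguments, each of unit cost. We also admit primitives with $k>2$ arguments, at cost $k-1$.

The contributions are as follows.

- We determine the cost per nonzero of $\nabla f_m$ in ATL with differentiable primitives. It is $4m-6$ for every $m\ge2$ (Theorem 6.2). Consequently neither the four operations per multiplication nor the two per addition can be reduced (Corollary 6.3).
- We prove a lower bound of 3 on the constant when primitives may be singular or discontinuous. It needs the gradient program to be correct and differentiable only on some open set (Theorem 6.4).
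- We give a normal form for ATL programs of linear cost. It reduces such lower bounds to questions about a network with $m$ inputs (Proposition 5.1).

## 2 Examples and Overview

### 2.1 A Productive Example

Write $\boxplus$ for array generation, $[\![p]\!]$ for the Iverson bracket, and $i=(i_1,\dots,i_m)$. The following ATL program computes $f_m$:

$$F_m=\sum_{i_1}x_1[i_1]\cdot\Big(\sum_{i_2,\dots,i_m}[\![R(i)]\!]\cdot\big(x_2[i_2]\cdots x_m[i_m]\big)\Big).$$

It performs at most $(m-2)|R|+n$ multiplications and $|R|+n$ additions.

The gradient can be computed from prefix and suffix products. Read $P_1[i]$ as $x_1[i_1]$ and $S_m[i]$ as $x_m[i_m]$. For $2\le j\le m-1$ and $1\le r\le m$, bind

$$
\begin{aligned}
P_j&=\boxplus_i\ [\![R(i)]\!]\cdot\big(P_{j-1}[i]\cdot x_j[i_j]\big),\\
S_j&=\boxplus_i\ [\![R(i)]\!]\cdot\big(x_j[i_j]\cdot S_{j+1}[i]\big),\\
g_r&=\boxplus_v\sum_i[\![R(i)\wedge i_r=v]\!]\cdot\big(P_{r-1}[i]\cdot S_{r+1}[i]\big),
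\end{aligned}
\tag{2.1}
$$

omitting the undefined factor when $r=1$ or $r=m$. This takes $3(m-2)|R|$ multiplications and at most $m|R|$ additions. The total per tuple is $4(m-2)+2=4m-6$, the reverse-mode count for $F_m$.

The relation $R$ matters here. For a single product the $m$ accumulations disappear, and the inputs are as numerous as the operations. The ratio approaches 4 only when each input is used many times.

### 2.2 What Zeros Cost

If no input is zero, there is a cheaper formula:

$$g_r[v]=\frac1{x_r[v]}\sum_{e\in R:\ e_r=v}x_1[e_1]\cdots x_m[e_m].$$

It uses about $2m-1$ operations per tuple. A proof of the bound $4m-6$ must therefore use inputs at which this formula fails.

We use $m$ such inputs. Let $\xi^t$ be the point at which the vector $x_t$ is zero and all other vectors are all-ones. At $\xi^t$, the Hessian of a single product has entry 1 in position $(r,s)$ when $r\ne s$ and $t\in\{r,s\}$. Its other entries are zero. We call this the *star matrix* with centre $t$.

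Linearizing a gradient program at $\xi^1,\dots,\xi^m$ gives $m$ sets of edge weights on one and the same graph. We show that a graph producing all $m$ star matrices needs $3m-6$ binary gates, whatever the weights are.

### 2.3 Sharing Between Tuples

It remains to prove that each tuple pays for its own graph, and for $m$ accumulations. This is the main difficulty. When $|R|\gg n$, operations on vectors of length $n$ are almost free. A program could hash the tuple $e$ to position $e_1+e_2$ of a vector, do some work there for many tuples at once, and correct the errors in later rounds.

We show that a program of linear cost has only two kinds of intermediate value on a random pattern. There are $O(n)$ shared values, and there are values private to one tuple. For most tuples, the shared values it touches can be varied in independent groups by perturbing other inputs. This isolates the private values and forces them to do the whole job.

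**Overview.** Section 3 discusses earlier work, and Section 4 fixes the language and the cost model. Section 5 reduces a gradient program to small networks. Section 6 bounds the size of those networks and proves the theorems.

## 3 Relation to Prior Work

### 3.1 Automatic Differentiation

**Upper bounds.** Baur and Strassen [1] proved that all partial derivatives cost at most three times as many nonscalar operations as the function. When all arithmetic operations are counted, their method gives a factor 4. Griewank and Walther [6] treat the principle under more detailed cost models. Bernstein et al. [2, §6.3] obtain the factor 4 for ATL. Later work such as Efficient CHAD [12] proves constant overhead for richer languages, using mutable accumulation.

Sergeev [11] improved the circuit bound to $3L+N$ for a rational function of $N$ variables and complexity $L$, using division. Our first theorem shows that ATL admits no such improvement with differentiable primitives. Our second shows that, within ATL, singular primitives cannot lead below his coefficient 3.

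**Lower bounds.** The closest result is due to He, Cai and Zhou [7]. They show that the $m$ leave-one-out products of $m$ values need $3m-6$ binary operations, provided that each output is a tree containing each of its inputs exactly once. This gives a ratio of 3 for one product, without cancellation and before input and output sizes are counted. Lemma 6.1 reaches the same number without the tree restriction, and Section 5 supplies the amortization needed to reach 4. Like their proof, ours deletes one input at a time, which is the classical gate elimination method [10].

Demmel [3] bounds operation counts in sparse linear algebra under restrictions on the data from which each result may be computed. Naumann [8] proves that optimal Jacobian accumulation is NP-complete. We know of no earlier lower bound that matches the factor 4.

### 3.2 Tensor Languages and Queries

Sharing partial contractions between the modes of a tensor gradient is a standard optimization [9]. Theorem 6.2 limits what such sharing can achieve in ATL on worst-case sparse patterns.

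Lemma 5.2 is related to the characterization by Gottlob, Lee, Valiant and Valiant [5] of conjunctive queries that cannot increase the size of a database. Our predicates also contain affine arithmetic, which we handle with semilinear sets [4]. The deletion of a few high-degree nodes in §5.4 follows Valiant's idea of splitting a linear map into low-rank and sparse parts [13].

## 4 Language Definition

### 4.1 Programs and Instances

We recall ATL from [2, §4]. Expressions are built from:

- real constants, variables, scalar $+$ and $\cdot$, and black-box scalar functions;
- pairs, projections and let-bindings;
- array generation, scalar summation, and array access at affine indices;
- guarded expressions $[\![p]\!]\cdot E$, which are zero when $p$ is false.

Predicates are built from affine equations and inequalities and from atoms $R(a_1,\dots,a_m)$, using $\wedge$, $\vee$ and $\exists$. There is no negation and no recursion. Indices and predicates do not depend on real values. We allow loop bounds that are affine in $n$, and assume that accesses are in range.

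An *instance* is a pair $(n,R)$ with $n\ge1$ and $R\subseteq[n]^m$, where $m\geq2$ is fixed. A *program* is one finite expression with input vectors $x_1,\dots,x_m\in\mathbb R^n$, used for every instance. For a polynomial $\varphi$ in $m$ variables, put

$$x[e]=(x_1[e_1],\dots,x_m[e_m]),\qquad f_\varphi(x)=\sum_{e\in R}\varphi(x[e]).$$

A gradient program returns $m$ vectors $g_1,\dots,g_m$. An adjoint in the sense of [2] becomes a gradient program when its seed is bound to 1.

Fix an instance. We say that $E$ computes $\nabla f_\varphi$ *regularly at* $\xi$ if the following hold on some neighbourhood of $\xi$:

1. The output of $E$ is $\nabla f_\varphi$.
2. Each executed operation agrees with a function of its arguments that is differentiable at the arguments it receives at $\xi$.

A correct program with differentiable black boxes is regular everywhere.

### 4.2 Cost Model

A subexpression is executed once for each assignment of the enclosing loop variables that makes all enclosing brackets true. Each execution is charged as follows.

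- A multiplication costs 1.
- An addition costs 1, unless a summand is guarded by a false bracket.
- A nest of summations over $[\![p]\!]\cdot E$ costs $(t-1)_+$, where $t$ assignments satisfy $p$ and $z_+=\max(z,0)$. A missing bracket counts as true.
- A black box with $k$ arguments costs $\max(1,k-1)$.

Everything else is free. We write $\operatorname{cost}(E)$ for the total. Adding the number of input and output scalars gives $\operatorname{cost}_{IO}(E)$, the measure in which [2] proves the factor 4.

These are the rules of [2], except for the charge on black boxes with more than two arguments. Some such charge is needed for our bounds, since otherwise one call could evaluate a whole leave-one-out product.

### 4.3 Programs Denote Graphs

We turn a program $E$ and an instance into a directed acyclic graph, whose nodes are *cells* and whose edges are *wires*.

There is a cell for each input scalar. There is also a cell for each occurrence of a subexpression, each assignment of its enclosing loop variables, and each scalar position in its value. A maximal nest of summations counts as one subexpression. The cells of the whole expression are the outputs.

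Only executed cells receive wires, according to these rules:

- A product or a black box has a wire from each argument.
- An addition or a summation has a wire from each summand not guarded by a false bracket.
- A guarded expression has a wire from its body if the bracket is true.
- A constant has no incoming wire.
- Every other construct has one wire, from the cell that it copies.

Group the cells into arrays by subexpression and pair component. Order the arrays with the inputs first and the rest in evaluation order. The construction gives three properties.

**(G1)** There are $d$ arrays, where $d$ depends only on $E$. Cells are indexed by integer vectors with entries $O(n)$, and wires go from earlier arrays to later ones. The wires between two given arrays are defined by a predicate, namely a conjunction of range conditions, brackets and affine equations.

**(G2)** Suppose that $E$ computes $\nabla f_\varphi$ regularly at $\xi$. Weight each wire by the corresponding partial derivative at $\xi$. By the chain rule, the sums of path weights from inputs to outputs form the Hessian of $f_\varphi$ at $\xi$. The graph itself does not depend on $\xi$.

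**(G3)** $\sum_c(\operatorname{indeg}(c)-1)_+\le\operatorname{cost}(E)$.

We fix a topological order of the cells, to which "earlier" and "first" refer.

## 5 Normal Forms

A *network of order $m$* is a directed acyclic multigraph with sources $y_1,\dots,y_m$ and designated nodes $o_1,\dots,o_m$, called its outputs. Its *size* is $\sum_v(\operatorname{indeg}(v)-1)_+$. An assignment of real weights to the wires makes each node compute a linear form in $y$, the weighted sum of its predecessors.

The network *realizes* an $m\times m$ matrix $H$ if, under some weighting,

$$\sum_{s\ne r}H_{rs}\,y_s\in\operatorname{span}(y_r,o_r)\qquad\text{for every }r.$$

Output $r$ thus needs to be right only up to scaling and a multiple of $y_r$. This reflects the cheap corrections that a program can apply to the vector $g_r$.

**Proposition 5.1 (reduction to networks).** *Let $E$ be a program, and fix integers $q\ge1$ and $\sigma\geq0$. Suppose that every instance has points $\xi^1,\dots,\xi^q$ at which $E$ computes $\nabla f_\varphi$ regularly. Suppose also that, for every $e\in R$, the matrices $\nabla^2\varphi(\xi^j[e])$, $1\le j\le q$, satisfy:*

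1. *Each has a nonzero off-diagonal entry in every row.*
2. *Every network realizing all $q$ of them has size at least $\sigma$.*

*Then for all $\varepsilon>0$ and $C$, some instance has*

$$\operatorname{cost}(E)>(\sigma+m-\varepsilon)|R|+Cn.$$

The proof occupies this section. We may assume that $\varepsilon<1$ and $C\geq0$. Suppose, for a contradiction, that

$$\operatorname{cost}(E)\le(\sigma+m-\varepsilon)|R|+Cn\quad\text{on every instance.}\tag{5.1}$$

We remove dead wires, classify the remaining ones, choose a random instance, and extract a network from almost every tuple. Constants in $O(\cdot)$ may depend on $E,m,q,\sigma$ and $C$.

### 5.1 Dead-Wire Elimination

A wire is *live* if its head is an output or has a path to an output. Paths have fewer than $d$ wires. By (G1), the live wires between two arrays are therefore defined by a predicate.

Let $W_X$ count the live wires entering array $X$. The head of such a wire is an output or the tail of a live wire into a later array. So (G3) gives

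$$W_X\le\operatorname{cost}(E)+mn+\sum_{Y\text{ later than }X}W_Y.$$

By backward induction and (5.1), there are $O(n+|R|)$ live wires on every instance. We discard all other wires. Properties (G2) and (G3) still hold.

### 5.2 Lines and Templates

**Lemma 5.2 (predicates of linear size).** *Let $\Phi(n,R)\subseteq\mathbb Z^p$ be defined by a predicate, and suppose that $|\Phi(n,R)|=O(n+|R|)$ over all instances. Then there are:*

- *for each $n$, a collection of $O(1)$ lines in $\mathbb Q^p$, independent of $R$;*
- *finitely many maps $e\mapsto Ae+c(n)$, called templates, each with a fixed rational matrix $A$ of rank at least 2,*

*such that every element of $\Phi(n,R)$ lies on one of the lines or is the value of a template at some $e\in R$.*

*Proof.* Put the predicate in disjunctive form. Each disjunct says of $\iota\in\mathbb Z^p$ that there exist $z_1,\dots,z_k\in R$ with $(n,\iota,z_1,\dots,z_k)$ in a set defined in Presburger arithmetic. We include $n\ge1$ and $z_j\in[n]^m$ in the definition of this set.

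Every Presburger-definable set is a finite union of sets of the form

$$\mathcal L=b+\mathbb Np_1+\dots+\mathbb Np_l$$

with integer vectors $b,p_1,\dots,p_l$ [4]. It suffices to treat one such $\mathcal L$. Regard $n$, $\iota$ and $z_j$ as coordinate projections. Let $V$ be the rational span of the $p_i$, and let $W=\{w\in V:n(w)=0\}$.

If $\dim\iota(W)\le1$, then for each $n$ the values of $\iota$ lie on one line. So assume that $\dim\iota(W)\ge2$.

Suppose that for some $j$, every $w\in W$ with $z_j(w)=0$ also has $\iota(w)=0$. Then on $V$ the map $\iota$ is a linear function of $(n,z_j)$. Hence $\iota=Az_j+c(n)$ on $\mathcal L$, with $\operatorname{rank}A\ge\dim\iota(W)\ge2$. This is a template.

We show that such a $j$ exists. Otherwise, for each $j$ choose $w_j,w_j'\in W$ such that $z_j(w_j)=0$ and the vectors $\iota(w_j),\iota(w'_j)$ are linearly independent. After scaling, $w_j$ and $w_j'$ are integer combinations of the $p_i$. For a large constant integer $B$ and a parameter $L$, consider the points

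$$\omega=b+T\sum_ip_i+\sum_{j=1}^k(BL)^{j-1}(a_jw_j+a'_jw'_j),\qquad 0\le a_j,a'_j<L.$$

For a suitable integer $T=O(L^k)$, all of them lie in $\mathcal L$. They share one value $n=O(L^k)$.

Their $\iota$-coordinates are distinct. Indeed, take two choices of coefficients, and let $j$ be the largest level at which they differ. That level contributes a difference of norm at least $(BL)^{j-1}$. The lower levels contribute $O((BL)^{j-1}/B)$, which is smaller when $B$ is large.

Let $R$ consist of all the tuples $z_j(\omega)$. Since $z_j(\omega)$ does not depend on $a_j$, we have $|R|\le kL^{2k-1}$. But $|\Phi(n,R)|\ge L^{2k}$, which contradicts the size bound as $L\to\infty$.

If $k=0$, use a single pair $w_1,w_1'$ with independent images and take $R=\emptyset$. This gives $L^2$ elements with $n=O(L)$, again a contradiction. ∎

Apply the lemma to the live wires between each pair of arrays, naming a wire by the indices of its tail and head.

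Each template has two *ends*, the affine maps that send $e$ to the tail and to the head. We add $2m$ further ends, $e\mapsto x_r[e_r]$ and $e\mapsto g_r[e_r]$. The *rank* of an end is the rank of its linear part. Similarly, each line of wires projects at its tail and at its head to a point or a line.

We name three kinds of cell.

- A cell is *global* if it is one of these projected points or the value of an end of rank 0. There are $O(1)$ global cells.
- A *hub* is a non-global cell on one of the projected lines, or on the line that is the image of an end of rank 1. There are $O(n)$ hubs, by (G1).
- The *private cells* of a tuple $e$ are the values at $e$ of the ends of rank at least 2.

The *private wires* of $e$ are the live wires that are values of templates at $e$. Every input and output is a hub or is global.

An end of rank 1 depends on $e$ through one nonzero rational linear form $\lambda(e)$. Choose one representative from each proportionality class of forms that occurs. The *cluster* $K_\lambda(e)$ is the set of hubs that are values at $e$ of ends with form $\lambda$.

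A cluster has $O(1)$ cells and is determined by $\lambda$ and $\lambda(e)$. So there are $O(n)$ distinct clusters in all. We write $K_r(e)$ for the cluster of the coordinate form $e\mapsto e_r$.

### 5.3 Separating the Tuples

Fix a large integer $D$, and let $n$ be large in terms of $D$. Constants in $O(\cdot)$ will not depend on $D$. Draw $N=Dn$ independent uniform samples from $[n]^m$.

A sample *collides* in any of the following cases:

- It equals another sample.
- One of its private cells is a hub or is global.
- An end of rank at least 2, or a template, takes a value at this sample that such a map also takes at another sample.

An affine map of rank at least 2 takes a given value with probability at most $n^{-2}$. It lands on a given line with probability at most $n^{-1}$. So each sample collides with probability $O(D/n)$.

For a given cell, the number of samples at which some end of rank 1 takes that value is binomial with mean $O(D)$. A union bound over the $O(n)$ possible cells gives the following with probability $1-o(1)$.

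**Degree bound.** Each cell is the value of an end of rank 1 for at most $\log n$ samples.

Define an undirected graph $\Gamma$ on the hubs. Join two hubs if they are the tail and head of a point on one of the lines of wires. Also join them if both belong to clusters of the same sample. Let $\Gamma_e$ be the graph defined in the same way with the sample $e$ left out.

A hub is the tail of at most one point on each line, since otherwise it would be global. The same holds for heads. Under the degree bound, $\Gamma$ therefore has maximum degree $O(\log n)$.

Call $e$ *separated* if its clusters are pairwise at distance more than $2d$ in $\Gamma_e$. Condition on the other samples, and suppose that they satisfy the degree bound. Then $\Gamma_e$ is fixed, and it has $n(\log n)^{O(1)}$ pairs of hubs at distance at most $2d$. Two ends with non-proportional forms hit a given pair with probability at most $n^{-2}$. So $e$ fails to be separated with probability at most $(\log n)^{O(1)}/n$.

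By Markov's inequality, we can fix the samples so that the degree bound holds and at most $n$ samples collide or fail to be separated. Let $R$ be the set of samples that do not collide.

On this instance, every live wire has both ends among the hubs and global cells, or is private to a tuple of $R$. No wire is private to two tuples of $R$. For $e\in R$, the private cells of $e$ touch only private wires of $e$. A hub at an end of a private wire of $e$ lies in a cluster of $e$. These facts give:

**(Path property)** Let $e\in R$. If a directed path between two hubs avoids the global cells and the private wires of $e$, then the two hubs are at distance at most $d$ in $\Gamma_e$.

For $e\in R$, define

$$\kappa(e)=\sum_{c\text{ private to }e}(\operatorname{indeg}(c)-1)_++\#\{\text{private wires of }e\text{ entering a hub}\}.$$

Each hub is charged at least its in-degree minus one. By (G3),

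$$\operatorname{cost}(E)\ge\sum_{e\in R}\kappa(e)-O(n).\tag{5.2}$$

### 5.4 One Network per Tuple

Delete the global cells, and call the remaining graph $G$. Each point $\xi^j$ gives a weighting of $G$, by (G2). A *perturbation* $\delta$ assigns a real number to each input of $G$, and is zero on global inputs. Under a weighting, it induces a value $c(\delta)$ at each cell $c$, and this value is linear in $\delta$.

We discard two more sets of tuples.

**Tuples affected by the deletion.** Compare the Hessian of $f_\varphi$ at $\xi^j$ with the matrix computed by $G$. Group the lost paths by their first global cell. This shows that the difference of the two matrices has rank $O(1)$.

By the degree bound and the path property, each column of the difference has $(\log n)^{O(1)}$ nonzero entries. Every column is a combination of $O(1)$ basis columns, so only $(\log n)^{O(1)}$ rows are nonzero.

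Discard $e$ if some $g_r[e_r]$ indexes a nonzero row for some $j$. Also discard $e$ if some $x_r[e_r]$ or $g_r[e_r]$ is global. By the degree bound, this removes $o(n)$ tuples.

**Tuples needed to control a cluster.** For each $j$ and each cluster $K$, consider the matrix of the map $\delta\mapsto(c(\delta))_{c\in K}$. Choose a basis among its columns. This selects $O(1)$ inputs, each of which has a path in $G$ to $K$. Fix one such path for each selected input, and discard every tuple that has a private wire on it. There are $O(n)$ clusters, so this removes $O(n)$ tuples.

Call the remaining separated tuples of $R$ *good*. There are at least $N-O(n)$ of them.

**Lemma 5.3 (extraction).** *For every good tuple $e$, a network of size at most $\kappa(e)-m$ realizes all the matrices $\nabla^2\varphi(\xi^j[e])$.*

*Proof.* Fix $e$ and write $K_\lambda$ for its clusters. "Private" will mean private to $e$. Let $Z_\lambda$ be the set of inputs within distance $d$ of $K_\lambda$ in $\Gamma_e$. These sets are disjoint because $e$ is separated.

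We need two facts about paths in $G$.

**(P1)** A path from $Z_\lambda$ to another cluster, or to the tail of a private wire, meets $K_\lambda$.

The path meets some cluster, because private cells can be entered only through the clusters. Before the first such meeting it uses no private wire. The meeting point is therefore within distance $2d$ of $K_\lambda$, and so lies in $K_\lambda$.

**(P2)** Let $\mu\ne\lambda$. A path from $Z_\mu$ to $c\in K_\lambda$ whose last wire is not private contains an earlier cell of $K_\lambda$.

By separation, the path uses a private wire. The head of the last private wire precedes $c$ and belongs to a cluster. It is within distance $d$ of $c$, so that cluster is $K_\lambda$.

We use these facts as follows. If every path from the support of $\delta$ to a cell $c$ meets a set $K$, then $c(\delta)$ is a linear combination of the values at those cells of $K$ that are no later than $c$. To see this, split each path at its last cell in $K$.

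Now fix $j$ and its weighting, and put $H=\nabla^2\varphi(\xi^j[e])$.

*Step 1: the clusters can be set independently.* Let $U_\lambda\subseteq\mathbb R^{K_\lambda}$ be the space of value vectors that perturbations induce on $K_\lambda$. The inputs selected for $K_\lambda$ lie in $Z_\lambda$, since their chosen paths avoid the private wires. So every vector of $U_\lambda$ is induced by a perturbation supported on $Z_\lambda$.

We claim that any family of targets in the spaces $U_\lambda$ is induced simultaneously by a perturbation supported on $\bigcup_\lambda Z_\lambda$. Start with zero. Let $c\in K_\lambda$ be the first cluster cell whose value is wrong. The current error on $K_\lambda$ belongs to $U_\lambda$ and vanishes before $c$. Correct this whole error by a perturbation supported on $Z_\lambda$. By (P1), no cell of another cluster that is earlier than $c$ changes. The first wrong cell has therefore moved later, and repeating the correction proves the claim.

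*Step 2: the network.* For each $s$, let $\theta_s\in U_s$ be the vector induced by a unit perturbation of $x_s[e_s]$. Its entry at that input is 1.

Form a network from the private cells and the private wires in $G$, as follows.

- Reattach a wire with tail $c\in K_s$ to the source $y_s$, and multiply its weight by $\theta_s(c)$.
- Redirect a wire with head in $K_r$ to a new node $o_r$.
- Drop a wire whose tail or head lies in any other cluster.

The underlying graph does not depend on $j$.

Given $y\in\mathbb R^m$, Step 1 provides a perturbation $\delta=\sum_\lambda\delta_\lambda$, with $\delta_\lambda$ supported on $Z_\lambda$. It induces $y_s\theta_s$ on each $K_s$ and zero on the other clusters. Every wire of the network then carries, on input $y$, the value that it carries in $G$ under $\delta$. Wires dropped because of their tails carry zero.

*Step 3: the wires into $o_r$ determine row $r$.* Suppose that $y_r=0$ and that every wire into $o_r$ carries zero. We show that

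$$\sum_{s\ne r}H_{rs}y_s=0.\tag{5.3}$$

Under $\delta$, all cells of $K_r$ are zero, and all private wires into $K_r$ carry zero. Put $\delta'=\delta-\delta_r$. We claim that $K_r$ is also zero under $\delta'$.

If not, let $c$ be the first cell of $K_r$ with $c(\delta')\ne0$. The earlier cells of $K_r$ vanish under both $\delta'$ and $\delta_r$. Consider the possible contributions to $c(\delta')$.

- A private wire into $c$ carries zero under $\delta_r$, by (P1). It carries zero under $\delta$, and hence under $\delta'$.
- Any other wire into $c$ carries zero under $\delta'$, by (P2).
- If $c$ is an input, then $c\in Z_r$, where $\delta'$ vanishes.

So $c(\delta')=0$, a contradiction.

In particular the output $g_r[e_r]\in K_r$ is zero under $\delta'$. Since $e$ is good, this output equals the corresponding row of the true Hessian applied to $\delta'$. That row is a sum over the tuples $e'\in R$ with $e'_r=e_r$.

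For $e'\ne e$, each input of $e'$ is global or adjacent to $g_r[e_r]$ in $\Gamma_e$, so $\delta'$ vanishes on it. For $e$ itself, $\delta'$ vanishes at $x_r[e_r]$ and equals $y_s$ at $x_s[e_s]$ for $s\ne r$. This proves (5.3).

It follows that the form $\sum_{s\ne r}H_{rs}y_s$ lies in the span of $y_r$ and the forms carried by the wires into $o_r$. Rescaling those wires makes the network realize $H$. This works for every $j$.

By hypothesis 1 of the proposition, each $o_r$ has at least one incoming wire. So $o_r$ contributes one less to the size than its wires contribute to $\kappa(e)$. The size is at most $\kappa(e)-m$. ∎

*Proof of Proposition 5.1.* By Lemma 5.3 and hypothesis 2, every good tuple has $\kappa(e)\ge\sigma+m$. Then (5.2) gives

$$\operatorname{cost}(E)\ge(\sigma+m)Dn-O(n).$$

Since $|R|\le Dn$, this contradicts (5.1) when $D$ is large. ∎

## 6 Derivatives

### 6.1 Networks for Leave-One-Out Products

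A network can be *cleaned* by applying the following operations for as long as possible:

- Merge parallel wires.
- Delete a non-source node that has no incoming wire.
- Bypass a node with one incoming wire. Its outgoing wires and any output designation move to its predecessor, and the weights are adjusted.
- Split a node of in-degree greater than two into a binary tree.

Cleaning does not increase the size. It preserves the realization of matrices that have a nonzero off-diagonal entry in every row. Afterwards each non-source node is a *gate* with two distinct predecessors, which it is said to *read*. The size is then the number of gates.

**Lemma 6.1 (star matrices).** *For $k\ge2$, a network that realizes all $k$ star matrices of order $k$ has size at least $3k-6$.*

*Proof.* The case $k=2$ is trivial, so let $k\ge3$ and clean the network. Let weighting $t$ realize the star with centre $t$. Write $\operatorname{supp}_t(v)$ for the set of indices of the variables occurring in the form at $v$ under that weighting. We use only the following two consequences of realization:

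$$\operatorname{supp}_r(o_r)\supseteq\{1,\dots,k\}\setminus\{r\},\qquad t\in\operatorname{supp}_t(o_r)\subseteq\{r,t\}\quad(t\ne r).\tag{6.1}$$

Call a node $v$ a *selector* if $\operatorname{supp}_t(v)=\{t\}$ for every $t$. By (6.1), the outputs are $k$ distinct gates and none is a selector. Call a gate *plain* if it is neither an output nor a selector. Call a gate *early* if it is not a selector and has no selector among its ancestors.

Let $p$ be the number of plain gates and $u$ the number of early outputs. We prove by induction on $k$ that every cleaned network satisfying (6.1) has

$$p\ge2k-4-\min(u,2).\tag{6.2}$$

Adding the $k$ outputs then proves the lemma.

**Base case, $k=3$.** Under weighting $r$, the support of $o_r$ needs two indices other than $r$. A source or another output supplies at most one, and a selector supplies none. Hence:

$(\ast)$ If an output reads a selector, its other predecessor is plain.

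For $u\ge2$ there is nothing to prove. If $u\le1$ and $p=0$, follow a path from a selector to an output. Some output on this path reads a selector, contradicting $(\ast)$.

It remains to exclude $u=0$ and $p=1$. The first gate $z$ in topological order reads two sources $y_a,y_b$. It cannot be a selector, and it is not an output because $u=0$. So it is the plain gate. The second gate is neither plain nor an output, so it is a selector. It must read $z$ and the third source $y_c$. It follows that $\operatorname{supp}_a(z)=\{a\}$ and $\operatorname{supp}_b(z)=\{b\}$.

Name $a$ and $b$ so that $o_a$ precedes $o_b$. Under weighting $a$, each predecessor of $o_a$ supplies at most one index other than $a$, so each must supply exactly one. Both are therefore sources or outputs. Since $o_a$ is not early, one of them is an output. This must be $o_c$, and $c\in\operatorname{supp}_a(o_c)$.

The predecessors of $o_c$ are sources, selectors or $z$. Among these, only $y_c$ has $c$ in its support under weighting $a$. So $o_c$ reads $y_c$. Its other predecessor is a selector, because $o_c$ is not early. This contradicts $(\ast)$.

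**Induction step, $k\ge4$.** Every output and every selector has at least three sources among its ancestors. So the first gate $g$ is plain. Say that it reads $y_a$ and $y_b$.

To *delete $a$*, remove the source $y_a$, weighting $a$ and the designation $o_a$, and then clean. The result satisfies (6.1) with $k-1$ indices. Let $p'$ and $u'$ be its parameters.

Under this operation, selectors remain selectors and the node $o_a$ becomes a selector. The other outputs remain outputs. In each case a bypassed node passes its role to its predecessor. Thus every plain gate of the new network was plain before, and an output that was not early does not become early. The gate $g$ disappears. So $p'\le p-1$ and $u'\le u$. Deleting $b$ has the same properties.

Call a gate that reads $y_s$ *exceptional for $s$* if it is a selector and its other predecessor is a selector or $o_s$.

*Case 1: for some $s\in\{a,b\}$, a gate $g'\ne g$ reads $y_s$ and is not exceptional for $s$.* Say $s=a$, and let $z$ be the other predecessor of $g'$. We show that deleting $a$ removes a second plain gate.

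If $g'$ is plain, it disappears and we are done. Otherwise $g'$ has at least three source ancestors, so $z$ is a gate different from $g$. We claim that $z$ is plain. Suppose not.

- If $g'=o_r$, then $\operatorname{supp}_r(z)$ contains at most one index other than $r$. So $\operatorname{supp}_r(o_r)$ contains at most two such indices. This contradicts (6.1), since $k\ge4$.
- If $g'$ is a selector, then $z=o_t$ for some $t\ne a$, because $g'$ is not exceptional. Under weighting $t$, the wire from $z$ has nonzero weight, since $t\in\operatorname{supp}_t(g')$. Then $\operatorname{supp}_t(g')$ contains every index outside $\{a,t\}$, a contradiction.

So $z$ is plain. When $a$ is deleted, $z$ inherits the role of $g'$ or is itself bypassed. In either event it is no longer a plain gate. Hence $p\ge p'+2$, and (6.2) follows by induction.

*Case 2: for both $s\in\{a,b\}$, every gate other than $g$ that reads $y_s$ is exceptional for $s$.* Consider weighting $b$. The form at every gate is a combination of the form at $g$ and variables other than $y_a$. This holds because the other readers of $y_a$ are selectors, and compute multiples of $y_b$. Since $a\in\operatorname{supp}_b(o_b)$, we obtain $a\in\operatorname{supp}_b(g)$.

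Consequently, suppose that every path from $y_a$ or $y_b$ to a gate $v$ passes through $g$. Then

$$b\in\operatorname{supp}_b(v)\ \Longrightarrow\ a\in\operatorname{supp}_b(v).\tag{6.3}$$

Every early gate has this property. For $r\notin\{a,b\}$, the output $o_r$ violates (6.3), so it is not early. Hence $u\le2$, and a selector exists.

The first selector also violates (6.3), and all gates among its ancestors are early. It must therefore read $y_a$ or $y_b$ directly. By symmetry of the case hypothesis, say that it reads $y_a$. It is exceptional for $a$, and no selector precedes it. So its other predecessor is $o_a$, and $o_a$ is early.

Deleting $a$ now gives $u'\le u-1$. By induction,

$$p\ge1+p'\ge1+\big(2(k-1)-4-(u-1)\big)=2k-4-u.$$

This proves (6.2). ∎

### 6.2 The Constant for Differentiable Primitives

**Theorem 6.2 (exact cost of the contraction gradient).** *Let $m\ge2$.*

1. *An ATL program using only addition and multiplication computes $\nabla f_m$ at cost at most $(4m-6)|R|$.*
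2. *Let $E$ be an ATL program with differentiable black boxes that computes $\nabla f_m$ on every instance. Then for all $\varepsilon>0$ and $C$, some instance has*
$$\operatorname{cost}(E)>(4m-6-\varepsilon)|R|+Cn.$$

*In part 2 it suffices that, on every instance, $E$ computes $\nabla f_m$ regularly at the points $\xi^1,\dots,\xi^m$ of §2.2.*

*Proof.* Part 1 is the program (2.1). For part 2, take $\varphi=y_1\cdots y_m$. For every tuple $e$, the matrix $\nabla^2\varphi(\xi^t[e])$ is the star matrix with centre $t$. By Lemma 6.1, Proposition 5.1 applies with $q=m$ and $\sigma=3m-6$. ∎

**Corollary 6.3 (optimality of the reverse-mode counts).** *Let $\alpha,\beta\ge0$. Suppose that every scalar-valued ATL program $F$ without black boxes has a gradient program $E$, with differentiable black boxes, such that on all instances*

$$\operatorname{cost}(E)\le\alpha M+\beta A+C_FI.$$

*Here $M$ and $A$ count the multiplications and additions of $F$, $I$ counts its input and output scalars, and $C_F$ is a constant depending on $F$. Then $\alpha\ge4$ and $\beta\ge2$.*

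*In particular, with differentiable black boxes, no $c<4$ guarantees $\operatorname{cost}_{IO}(E)\le c\cdot\operatorname{cost}_{IO}(F)$.*

*Proof.* Apply the hypothesis to the program $F_m$ of §2.1, for which $I=mn+1$. It gives

$$\operatorname{cost}(E)\le\big(\alpha(m-2)+\beta\big)|R|+O(n).$$

Theorem 6.2 forces $\alpha(m-2)+\beta\ge4m-6$ for every $m\ge2$. Taking $m=2$ gives $\beta\ge2$, and letting $m\to\infty$ gives $\alpha\ge4$. The last statement is the case $\alpha=\beta=C_F=c$. ∎

### 6.3 The Constant for Singular Primitives

Division makes $\nabla f_m$ cheaper, as §2.2 showed. To limit what singular primitives can do, we alternate multiplications with additions. Define

$$v_1=y_1,\qquad v_k=\begin{cases}v_{k-1}\,y_k,&k\text{ even},\\ v_{k-1}+y_k,&k\geq3\text{ odd},\end{cases}\qquad\psi=v_m^2.$$

An ATL program without black boxes evaluates $f_\psi$ at cost at most $(m+1)|R|$.

**Theorem 6.4 (singular primitives).** *Let $m\ge4$, and let $E$ be an ATL program whose black boxes may be partial or discontinuous. Suppose that every instance has a nonempty open set of inputs at which $E$ computes $\nabla f_\psi$ regularly. Then for all $\varepsilon>0$ and $C$, some instance has*

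$$\operatorname{cost}(E)>(3m-5-\varepsilon)|R|+Cn.$$

*Hence, even among such gradient programs, no $c<3$ guarantees $\operatorname{cost}_{IO}(E)\le c\cdot\operatorname{cost}_{IO}(F)$ for all programs $F$.*

*Proof.* Write $v=v_m$, and let $b_k$ be the product of the $y_l$ with $k<l\le m$ and $l$ even. First evaluate at a point where all $y_l$ are positive. For $r<k$, direct differentiation gives

$$\partial_r\partial_kv=\begin{cases}0,&k\text{ odd},\\ \partial_rv\,\partial_kv/(b_kv_k),&k\text{ even}.\end{cases}$$

So the matrix $H=\nabla^2\psi$ has off-diagonal entries

$$H_{rs}=2\,\partial_rv\,\partial_sv\;\eta_{\max(r,s)},$$

where $\eta_k=1$ for odd $k$, and $\eta_k=1+v/(b_kv_k)>1$ for even $k$. All these entries are positive.

Let $2\le r<s\le m-1$. Put $c=s-1$ if $r<s-1$, and $c=1$ otherwise. The minor of $H$ on rows $r,s$ and columns $c,m$ is a nonzero multiple of $\eta_{s-1}-\eta_s$. It is therefore nonzero.

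Thus the off-diagonal entries of $H$ and these minors are nonzero polynomials. On each instance, the given open set contains a point $\xi$ such that none of them vanishes at $\xi[e]$ for any $e\in R$.

Take a cleaned network that realizes $H=\nabla^2\psi(\xi[e])$. The nodes $o_2,\dots,o_{m-1}$ are distinct, since $o_r=o_s$ would make rows $r$ and $s$ proportional outside columns $r$ and $s$. Each of them has at least $m-1$ source ancestors, so each is a gate.

The first of these gates and its ancestors form a connected graph containing at least $m-1$ sources. If it has $\gamma$ gates, it has $2\gamma$ wires. Connectivity gives $2\gamma\ge\gamma+(m-1)-1$, so $\gamma\ge m-2$. The other $m-3$ of these outputs come later in topological order. The size is therefore at least $2m-5$.

Proposition 5.1 now applies with $q=1$ and $\sigma=2m-5$. The last statement follows because $(3m-5)/(m+1)\to3$. ∎

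Both lower bounds use the fact that one finite program must handle every relation $R$, and Lemma 5.2 uses the absence of negation in ATL predicates. They do not determine the best constant for unrestricted arithmetic circuits, or for ATL programs without relation variables.
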